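# Low-Rank Learning That Competes with Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood has a guarantee that spectral learning lacks: when the model class is too small to contain the truth, it still aims at the best model in the class. Kulesza, Rao, and Singh showed that truncating the singular value decomposition can miss an excellent low-rank model, and they singled out two protective conditions, stationarity and a well-conditioned observation matrix. We show that truncation can still miss such a model under both conditions, but that a different use of the same trigram statistics cannot. For any fixed target rank $k$, accuracy $\epsilon$, and conditioning bound, our algorithm takes $O(n)$ samples over an alphabet of size $n$ and runs in polynomial time. It returns a probability model of constant rank whose log-loss per symbol is at most $\epsilon$ above that of every rank-$k$ model. The source may have up to $n$ states, arbitrary transitions, and no accurate low-rank approximation. If adjacent symbols have bounded mutual information, we can also return a $k$-state hidden Markov model within $\epsilon$ of the best one. The constants are large, but under a standard hardness assumption the output rank must be exponential in a power of the conditioning bound.

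## 1 INTRODUCTION

A hidden Markov model (HMM) fitted to real data is nearly always much smaller than the process that produced the data. The sensible goal is then to predict about as well as the best model of the chosen size. Expectation-maximization (EM) pursues this goal but finds only local optima, and likelihood maximization over a growing alphabet is hard even for two-state probabilistic automata [Abe and Warmuth, 1992]. Spectral algorithms avoid local search, but their guarantees need the source to have the chosen rank, or very nearly so [Hsu et al., 2012].

Kulesza et al. [2014] asked whether spectral learning behaves reasonably when the chosen rank is too small. In one of their examples an unimportant state masks the useful part of the spectrum, and the learner overlooks a nearly perfect small model. They also proved that, for a stationary source with a well-conditioned observation matrix, the error is bounded by a multiple of the largest omitted singular value. That bound is informative only when the source is close to low rank. It leaves open whether one can compete with the best small model when every small model is far from the truth.

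Later analyses of truncation also measure error by omitted singular values, in weighted or $L_2$ norms [Kulesza et al., 2015, Balle et al., 2019]. Other results learn the whole source. Huang et al. [2018] obtain sample complexity linear in the alphabet size $n$ for data generated by a symmetric two-state HMM. Jin et al. [2020] and Golowich et al. [2022] need only a condition on the observations, but their costs grow with the true number of states, and their algorithms do not run in polynomial time. With no such condition, Sharan et al. [2018] predict a $k$-state source from $n^{O(\log k/\epsilon)}$ samples and give evidence that efficient algorithms need this many.

We prove that the two conditions of Kulesza et al. [2014] suffice to compete, in log-loss, with every rank-$k$ model. We assume nothing about the spectrum, the transitions, or the quality of the best fit. The sample size is linear in $n$, which is optimal, and the output rank is independent of $n$ and of the number of hidden states. To our knowledge, no earlier polynomial-time algorithm has a guarantee of this kind.

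The proof rests on a dichotomy. We fit a low-rank matrix to the bigram statistics, but cap the reward that any one entry can earn. If the cap is reached often, the fit yields a predictor better than *every* rank-$k$ model. If it is reached rarely, the ways in which a small model can carry information from past to future can be covered by a list whose length does not depend on $n$. Likelihood maximization then reduces to linear programming.

Several tools come from elsewhere. The decomposition is a form of weak regularity [Frieze and Kannan, 1999], proved by boosting [Trevisan et al., 2009] and related to versions for sparse graphs [Alon et al., 2010, Borgs et al., 2019]. Guédon and Vershynin [2016] used the cut norm to work with linearly many samples. Guessing labels on a sample and solving a linear program is due to Arora et al. [1999]. Maximum-volume bases [Awerbuch and Kleinberg, 2008] were applied to low-rank sequence models by Liu and Moitra [2025], and telescoping through an inverse observation matrix appears in Jin et al. [2020].

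## 2 BACKGROUND

The *source* is an HMM with hidden states $y_s\in[m]$, observations $x_s\in[n]$, and column-stochastic transition and observation matrices $T$ and $O$. We assume that its initial distribution $\pi$ satisfies $T\pi=\pi$, so the process extends to all integer times. The learner receives $N$ independent copies of $(x_1,x_2,x_3)$. From these it forms the empirical versions $\hat P_1,\hat P_{21},\hat P_{3x1}$ of
$$[P_1]_i=\Pr(x_1=i),\qquad [P_{21}]_{ij}=\Pr(x_2=i,x_1=j),$$
$$[P_{3x1}]_{ij}=\Pr(x_3=i,x_2=x,x_1=j).$$
We abbreviate $P_1$ to $p$.

The source is *$\kappa$-observable* if there is a matrix $O^-$ with $O^-O=I$ whose columns have $L_1$ norm at most $\kappa$. We take $\kappa$ to be a positive integer. The pseudoinverse shows that any $\kappa\ge\sqrt m/\sigma_{\min}(O)$ works; this ratio is the base of the exponential in the bound of Kulesza et al. [2014]. Often $\kappa$ is far smaller. Every Markov chain has $\kappa=1$. If each state has probability at least $1/\kappa$ of emitting a symbol that no other state emits, the source is $\kappa$-observable for any $m$.

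A *model* is a nonnegative function $Q$ on finite strings with $Q(\emptyset)=1$ and $\sum_xQ(ux)=Q(u)$. Its *rank* is the rank of the matrix $[Q(uv)]_{u,v}$. Equivalently, it is the smallest dimension of a representation
$$Q(x_1\cdots x_t)=\boldsymbol b_\infty^\top B_{x_t}\cdots B_{x_1}\boldsymbol b_1 .$$
A $k$-state HMM has rank at most $k$. We evaluate models by the log-loss, which is the objective of EM:
$$\mathcal L_t(Q)=-\tfrac1t\,\mathbb E\log Q(x_{1:t}).$$
Logarithms are natural. Given a strictly positive distribution $\hat p$ on $[n]$, the *gain* of $Q$ is
$$G_t(Q)=\mathbb E\log\frac{Q(x_{1:t})}{\hat p_{x_1}\cdots\hat p_{x_t}},$$
so that $t(\mathcal L_t(Q)-\mathcal L_t(Q'))=G_t(Q')-G_t(Q)$.

For matrices, $\circ$ is the entrywise product, $\|\cdot\|_1$ is the sum of the absolute entries, and $\|R\|_\square=\max_{u,v\in\{\pm1\}^n}u^\top Rv$. We use the following result of Alon and Naor [2006]. There are an absolute constant $\rho>0$ and a deterministic polynomial-time algorithm that, given $R$, finds sign vectors with $u^\top Rv\ge\rho\|R\|_\square$.

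## 3 CHALLENGES FOR COMPETITIVE LOW-RANK LEARNING

### 3.1 Limits of truncation

**First example.** Let $O=I$ and let $\pi$ be uniform. Make $d=\sqrt n$ of the states absorbing, and split the remaining *main* states into two equal groups. From a main state, the chain moves to a uniform state of the same group with probability $0.9$, and to a uniform state of the other group otherwise. This source is stationary and perfectly conditioned.

The top singular value of $P_{21}=T/n$ is $1/n$, with multiplicity $d+1$, and its singular vectors are constant on the main states. Normalizing by the marginals changes nothing, since they are uniform. Let $\Pi$ be the projection retained by spectral learning at any rank up to $d+1$. By Lemma 1 of Kulesza et al. [2014], the predictions depend on a symbol $x$ only through $\Pi Te_xe_x^\top\Pi=\Pi e_xe_x^\top\Pi$. This matrix is the same for all main symbols, so all main sequences of a given length receive the same prediction.

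Any model with this property has loss at least $(1-d/n)\log(n-d)$. A three-state HMM, with one state for each group and one for the absorbing symbols, has loss at most
$$(1-d/n)\big(\log(n-d)-0.36\big)+(d/n)\log d+O(1/t).$$
Thus truncation at rank $\sqrt n$ loses a constant per symbol to a model with three states.

### 3.2 Limits of any learner

**Second example.** Linearly many samples are necessary even for one state. Let the symbols be independent and uniform on a random half of the alphabet, and suppose $3N+t\le n/25$. Given the training data and the earlier test symbols, each test symbol is new with probability at least $0.92$, and each particular new symbol has probability at most $1/n$. Every learner therefore has expected excess loss at least $0.92\log2>0.63$.

Now suppose a learner had excess loss at most $1/4$ with probability $0.9$. Averaging its output with the uniform model would give expected excess at most $1/4+(0.1+1/t)\log2$. This is a contradiction for $t\ge3$.

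**Third example.** Observability does not prevent a good small model from encoding the solution to a hard problem. Take $\Delta v$ equations $(i_1,i_2,i_3,z)$ with independent uniform indices in $[v]$. In the *null* case, the signs $z$ are independent and uniform. In the *planted* case, $z=\chi_{i_1}\chi_{i_2}\chi_{i_3}$ for a random $\chi\in\{\pm1\}^v$, and then each $z$ is flipped with probability $0.01$. The *noisy 3XOR hypothesis* says that, for every constant $\Delta$, no polynomial-time algorithm identifies each case with probability at least $2/3$ (see Feige [2002] and Alekhnovich [2003]).

Form a source by concatenating independent triples, with a uniformly random phase. For each triple, choose a uniform equation and uniform signs with $\sigma_1\sigma_2\sigma_3=z$. The hidden state consists of the equation, the signs, and the position $a\in\{1,2,3\}$. It emits its own name with probability $1/\kappa$, and otherwise emits the *literal* $(a,i_a,\sigma_a)$. Discard symbols that never occur. This source is stationary and $\kappa$-observable.

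In the planted case, each symbol determines a label $w=(a,\sigma_a\chi_{i_a})$, which is uniform on six values. The label process is generated by an HMM with $2+4+2=8$ states, where the middle position remembers the first label. With high probability, $\chi$ violates at most 2% of the equations, and then a triple of labels has entropy at most $2\log2+0.1$. Let each of the eight states emit from $p$ conditioned on its label. With $\hat p=p$, the gain of this HMM is $t\log 6$ minus the entropy of $w_{1:t}$, so
$$G_t\ge t\log6-\log3-(t/3+2)(2\log2+0.1)\ge t(\log3+0.19)-5.\tag{1}$$
Theorem 3 below shows that an efficient learner needs a much larger rank to match this model.

## 4 REGRET BOUND

Throughout, $k\ge2$ and $0<\epsilon\le1/2$, and all constants hidden by $O(\cdot)$ are absolute.

**Theorem 1.** *Let $D=\epsilon^{-2}\log^3(k/\epsilon)$. There are quantities*
$$C=\exp\big(O((k^2+\kappa^3)D)\big),\qquad t_0=O\big(\epsilon^{-2}\log^2(k/\epsilon)\big),$$
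*and an algorithm with the following guarantee. Given $k,\kappa,\epsilon$, and $Cn$ independent triples from any stationary $\kappa$-observable HMM, it runs in time $n^{O(1)}\exp\exp(O(\kappa^3D))$. With probability at least $0.9$, it returns a model $\hat Q$ of rank at most $C$ such that*
$$\mathcal L_t(\hat Q)\le\inf_{\operatorname{rank}(Q)\le k}\mathcal L_t(Q)+\epsilon\qquad\text{for all }t\ge t_0.$$

When adjacent symbols have bounded mutual information, no extra states are needed to compete with HMMs.

**Theorem 2.** *Suppose that the learner also knows a bound $J\ge I(x_1;x_2)$, and put $D=\epsilon^{-2}(J+\log(k/\epsilon))\log^2(k/\epsilon)$. With the sample size, running time, and success probability of Theorem 1 for this $D$, it can return a $k$-state HMM $\hat Q$ such that*
$$\mathcal L_t(\hat Q)\le\inf_{k\text{-state HMMs }Q}\mathcal L_t(Q)+\epsilon\qquad\text{for all }t\ge t_0.$$

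Without that bound, the increase in rank cannot be avoided.

**Theorem 3.** *Assume the noisy 3XOR hypothesis. There is an absolute constant $a_0>0$ such that the following holds for every sufficiently large fixed $\kappa$ and every fixed $t\ge\kappa$. No polynomial-time algorithm, even given the parameters of a stationary $\kappa$-observable source, can guarantee to return with probability $0.9$ a linear representation of a model of rank at most $e^{a_0\sqrt\kappa}$ whose loss $\mathcal L_t$ is at most $0.1$ above that of the best eight-state HMM.*

For fixed $\kappa$ and $\epsilon$, the time in Theorem 1 is $n^{O(1)}\exp(k^{O(\log^2k)})$. A grid search over $k$-state HMMs takes time exponential in $nk$.

The proofs use four lemmas. Set
$$\alpha=\frac1{\lceil10/\epsilon\rceil},\qquad\Lambda=\frac{2k}{\alpha^2},\qquad b=\lceil\log(2k\Lambda)\rceil,\qquad\ell=\frac b\alpha,\qquad t_0=\ell^2 .$$
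We cut sequences into blocks of length $\ell$ and write $t=h\ell+t'$ with $0\le t'<\ell$. Then $hb\le\alpha t$, and $\ell b\le\alpha t$ when $t\ge t_0$.

A *classifier* $c$ assigns to each symbol $x$ a distribution $c(\cdot|x)$ on a set $[K]$ of labels. Given the observations, labels $w_s\sim c(\cdot|x_s)$ are drawn independently. A *score* is a function $f:[K]^\ell\to[-b\ell,b\ell]$. We define
$$\operatorname{val}(c)=\mathbb Ef(w_{1:\ell}),\qquad Z(c)=\sum_{w\in[K]^\ell}\nu_{w_1}\cdots\nu_{w_\ell}\,e^{f(w)},$$
where $\nu=\sum_x\hat p_x\,c(\cdot|x)$. We will arrange that
$$\sum_xp_x^2/\hat p_x\le2.\tag{2}$$

The first lemma turns competition with rank-$k$ models into the choice of a classifier.

**Lemma 1.** *Assume (2). There is a nonnegative score $f$, depending only on $k$ and $\alpha$, with $\log K=O(k^2b\ell)$ and the following properties.*

*(a) Every model $Q$ of rank at most $k$ has $G_t(Q)\le tb$. Moreover, some deterministic classifier $c$ with $Z(c)\le k+2$ satisfies $G_t(Q)\le h(\operatorname{val}(c)+b)+t'b$ for all $t$.*

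*(b) Every classifier with $Z(c)\le k+4$ yields an HMM with at most $\ell K^\ell$ states and gain at least $h\operatorname{val}(c)-(h+1)b$.*

*Proof.* The labels are the $k\times k$ matrices whose entries lie in $[-\Lambda,\Lambda]$ and are multiples of $\theta=1/(\ell k^{\ell+1}\Lambda^\ell)$. Let $e^{f(w)}$ be the number $1+\mathbf 1^\top w_\ell\cdots w_1\mathbf 1$, clipped to $[1,k\Lambda^\ell+2]$. Then $0\le f\le b\ell$.

For (a), let $\mathcal V$ be the span of the functions $v\mapsto Q(uv)$. Let $\mathcal S$ consist of its nonnegative members with $g(\emptyset)=1$. These are models, so $\mathcal S$ is compact. It contains every conditional law $Q(\cdot|u)$ and therefore spans $\mathcal V$.

Choose a basis $g_1,\dots,g_{k'}\in\mathcal S$, with $k'\le k$, of maximum absolute determinant. By Cramer's rule, members of $\mathcal S$ have coordinates in $[-1,1]$. Hence they are bounded pointwise by $\bar g=\sum_ig_i$. Put $\tau_x=\bar g(x)$, so that $\sum_x\tau_x\le k$, and put $d_x=\max(\hat p_x,\tau_x/\Lambda)$.

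By Cauchy–Schwarz and (2), $\mathbb E\sqrt{\tau_{x_1}/\hat p_{x_1}}\le\sqrt{2k}$. Jensen's inequality and the bound $\log\max(1,z)\le\sqrt z$ then give
$$\mathbb E\log\frac{\tau_{x_1}}{\hat p_{x_1}}\le\log(2k)\le b,\qquad\mathbb E\log\frac{d_{x_1}}{\hat p_{x_1}}\le\sqrt{2k/\Lambda}=\alpha.\tag{3}$$
Since $Q(x|u)\le\tau_x$, each symbol contributes at most $b$ to the gain.

The shift $(B_xg)(v)=g(xv)$ preserves $\mathcal V$ and sends $g_i$ to $g_i(x)$ times a member of $\mathcal S$. Its matrix in our basis, padded with zeros to size $k$, therefore has entries of magnitude at most $\tau_x$. Also
$$\bar g(x_{1:\ell})=\mathbf 1^\top B_{x_\ell}\cdots B_{x_1}\mathbf 1\le k\prod_s\tau_{x_s}.$$
Thus $W(x_{1:\ell})=\bar g(x_{1:\ell})/\prod_sd_{x_s}$ lies in $[0,k\Lambda^\ell]$, and its mean under $\hat p^{\otimes\ell}$ is at most $k$.

Label $x$ by the matrix $B_x/d_x$, with entries rounded toward zero to multiples of $\theta$. The number $W$ is a sum of $k^{\ell+1}$ monomials in these entries, and rounding changes each by at most $\ell\theta\Lambda^{\ell-1}$. It follows that $W\le e^f\le W+2$, and so $Z(c)\le k+2$. Given any history, $Q$ assigns a block probability at most $\bar g(x_{1:\ell})\le e^f\prod_sd_{x_s}$. By (3) and stationarity, each full block contributes at most $\operatorname{val}(c)+\alpha\ell=\operatorname{val}(c)+b$ to the gain. This proves (a).

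For (b), generate independent blocks as follows. Draw $w$ with probability $\prod_s\nu_{w_s}\cdot e^{f(w)}/Z(c)$, and then emit each $x_s$ with probability $\hat p_{x_s}c(w_s|x_s)/\nu_{w_s}$. This is an HMM whose state is $w$ together with the position in the block. A block has probability
$$\prod_s\hat p_{x_s}\cdot\mathbb E[e^{f(w)}\mid x_{1:\ell}]\big/Z(c).$$
We have $\log Z(c)\le b$. By Jensen's inequality, a full block gains at least $\operatorname{val}(c)-b$. Since $e^f\ge1$, a partial block gains at least $-b$. □

The next lemma is our only use of observability. It says that any summary of one side of the sequence can be imitated by a bounded signed function of the symbol at the boundary. Call a matrix with $n$ rows *admissible* if each row has $L_1$ norm at most $\kappa$, and write $V(x)$ for row $x$ of $V$.

**Lemma 2.** *(a) Let $w$ be a finite-valued random variable generated from $x_{\le s}$ and independent coins. There is an admissible $V$ such that $\mathbb E[V(x_s)\psi]=\mathbb E[e_w\psi]$ for every bounded function $\psi$ of $x_{>s}$.*

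*(b) Let $w$ instead be generated from $x_{>s}$ and independent coins, and let $Y$ be a bounded vector-valued function of $x_{\le s}$. For every seminorm $|\cdot|$,*
$$\sum_v\big|\mathbb E[Y1\{w=v\}]\big|\le\kappa\sum_i\big|\mathbb E[Y1\{x_{s+1}=i\}]\big|.$$

*Proof.* For (a), set $V(x)=\sum_yO^-_{yx}\,\mathbb E[e_w\mid y_s=y]$, taking the conditional expectation to be zero when $\pi_y=0$. This matrix is admissible, and $O^-O=I$ gives $\mathbb E[V(x_s)\mid y_s]=\mathbb E[e_w\mid y_s]$. The claim follows because $x_{\le s}$ and $x_{>s}$ are independent given $y_s$.

For (b), the same construction at $y_{s+1}$ gives an admissible $V$ with
$$\mathbb E[Y1\{w=v\}]=\sum_iV_{iv}\,\mathbb E[Y1\{x_{s+1}=i\}].$$
Apply the triangle inequality and sum over $v$. □

We now describe the step that replaces truncation. In Theorem 1 take $J=b$. In Theorem 2, increase $J$ if necessary so that $J\ge b$. Define
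$$S=K^\ell,\qquad\eta=\frac1{15\ell^2\kappa^3},\qquad\beta=\big\lceil e^{(4J+12)/\eta}\big\rceil,\qquad\delta=\frac\eta{2S},$$
$$\gamma=\frac{\rho\delta}{1+\beta},\qquad r=\Big\lceil\frac{3(1+\beta)}{\rho^2\delta^2}\Big\rceil.$$
Let $\hat p=(N\hat P_1+\mathbf 1)/(N+n)$ and $\mu=\hat p\hat p^\top$. Let $\mathcal E$ be the event that (2) and the following two statements hold:

- For all $g_1,g_2,g_3:[n]\to[-1,1]$, the empirical mean of $g_1(x_1)g_2(x_2)g_3(x_3)$ is within $\delta$ of its expectation.
- For every sum $F$ of at most $r$ matrices $\gamma uv^\top$ with $u,v\in\{\pm1\}^n$, the empirical frequency of the event $F_{x_2x_1}>1$ is within $\eta/2$ of its probability.

Some $N=O(nr/\eta^2)$ ensures $\Pr(\mathcal E)\ge0.95$. Both statements follow from Hoeffding's inequality and a union bound, over $2^{3n}$ triples of sign vectors for the first and at most $(r+1)4^{nr}$ matrices for the second. For (2), the count $N_x=N[\hat P_1]_x$ satisfies $\mathbb E[1/(N_x+1)]\le1/((N+1)p_x)$. Hence the nonnegative variable $\sum_xp_x^2/\hat p_x-1$ has mean at most $n/N$, and Markov's inequality applies.

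**Lemma 3.** *On $\mathcal E$, in time polynomial in $n$ and $r$, we can find a matrix $F$ with $\sum_{ij}\mu_{ij}F_{ij}^2\le3/\beta$ and reach one of two outcomes.*

*(A) We obtain a model of rank at most $r^2+2$ whose gain is at least $(t-1)(J+2)-2$ for every $t$. This outcome implies $I(x_1;x_2)>J$.*

*(B) With $L=\beta\mu\circ F$, we have $P_{21}=L+H+R$, where $\|H\|_1\le\eta$ and $\|R\|_\square\le\eta/S$.*

*Proof.* Define $\phi$ by $\phi(0)=0$ and $\phi'(z)=\min(1,\max(0,2-z))$, so that $\phi\le3/2$. Consider
$$\Psi(F)=\sum_{ij}[\hat P_{21}]_{ij}\,\phi(F_{ij})-\frac\beta2\sum_{ij}\mu_{ij}F_{ij}^2 .$$
(If $\phi$ were the identity, maximizing $\Psi$ at a given rank would be truncated SVD of the normalized bigram matrix.) The gradient is $R_F=\hat P_{21}\circ\phi'(F)-\beta\mu\circ F$.

Start from $F=0$ and apply the Alon–Naor algorithm to $R_F$. If it finds $u^\top R_Fv\ge\rho\delta$, add $\gamma uv^\top$ to $F$ and repeat. Otherwise stop; then $\|R_F\|_\square\le\delta$.

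Along a sign matrix, the derivative of $\Psi$ is $(1+\beta)$-Lipschitz. Each step therefore raises $\Psi$ by at least $\rho^2\delta^2/(2(1+\beta))$. Since $\Psi(0)=0$ and $\Psi\le3/2$, there are at most $r$ steps. At the end $\Psi(F)\ge0$, which gives $\sum\mu_{ij}F_{ij}^2\le3/\beta$.

Suppose that the empirical frequency of $F_{x_2x_1}>1$ is at most $\eta$. Then (B) holds with
$$H=\hat P_{21}\circ(1-\phi'(F)),\qquad R=R_F+P_{21}-\hat P_{21}.$$

Otherwise that event has probability at least $\eta/2$. Consider the model that generates independent pairs from $q_{ij}\propto\mu_{ij}(1+\beta F_{ij}^2)$, with $j$ the first symbol. The normalizing constant is at most $4$, so each pair gains at least
$$\tfrac\eta2\log\beta-\log4\ge2J+4.$$
A final unpaired symbol gains at least $-\log4$, which gives the stated bound on the gain. Histories of even length contribute one dimension to the rank, and histories of odd length contribute at most $\operatorname{rank}(q)\le r^2+1$.

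Finally, the gain of a pair is at most $I(x_1;x_2)+2\,\mathrm{KL}(p\|\hat p)$, and $\mathrm{KL}(p\|\hat p)\le\log2$ by (2). Hence $I(x_1;x_2)>J$. □

In outcome (B) it remains to maximize $\operatorname{val}(c)$. This is a polynomial of degree $\ell$ in $nK$ variables, and its coefficients are probabilities of blocks longer than any we have observed. The last lemma covers the classifiers by polytopes on which it is nearly constant and can be estimated.

**Lemma 4.** *Assume $\mathcal E$ and outcome (B). Let $f$ be any score, and put $M=\lceil24(100\ell)^2\beta\log(2S)/\eta^2\rceil$. In time $n^{O(1)}S^{O(M\ell)}$, a randomized algorithm lists pairs $(\mathcal P,a)$, where $a$ is a number and $\mathcal P$ is a set of classifiers described by a linear program of size polynomial in $n$ and $S$, such that:*

*(i) every $c\in\mathcal P$ has $|\operatorname{val}(c)-a|\le b$;*

*(ii) any fixed classifier lies in some listed $\mathcal P$ with probability at least $0.99$.*

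*Proof.* Let $\tilde f=f/(b\ell)$. For a vector $z$ indexed by $[K]^s$, and a matrix $A$ whose rows are such vectors, define the seminorms
$$|z|_{(s)}=\max_{v\in[K]^{\ell-s}}\Big|\sum_uz_u\tilde f(uv)\Big|,\qquad\|A\|_{(s)}=\sum_i|A(i)|_{(s)}\le\|A\|_1 .$$
For an $n\times K^s$ matrix $V$, let $\Gamma(V,c)$ be the $n\times K^{s+1}$ matrix whose column $(u,w)$ is $\sum_xc(w|x)P_{3x1}V_{\cdot u}$. It is linear in each argument. Its row $i$ has seminorm at most $\sum_w|\mathbb E[V(x_1)1\{w_2=w,x_3=i\}]|_{(s)}$. Lemma 2(b), applied to the variable $(w_2,x_3)$, therefore gives
$$\|\Gamma(V,c)\|_{(s+1)}\le\kappa\|P_{21}V\|_{(s)}.\tag{4}$$

*Local checks determine the value.* Let $V_0=\mathbf 1$, and let $V_1,\dots,V_\ell$ be admissible, where $V_s$ has $K^s$ columns. Define the residuals
$$\zeta_s=\|\Gamma(V_s,c)-P_{21}V_{s+1}\|_{(s+1)}.$$
Consider $a_s=\mathbb E\sum_uV_s(x_s)_u\,\tilde f(u\,w_{s+1:\ell})$. Then $a_0=\operatorname{val}(c)/(b\ell)$ and $a_\ell=p^\top V_\ell\tilde f$. With $Y=V_s(x_s)\otimes c(\cdot|x_{s+1})-V_{s+1}(x_{s+1})$, we have
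$$|a_s-a_{s+1}|\le\sum_v\big|\mathbb E[Y1\{w_{s+2:\ell}=v\}]\big|_{(s+1)}\le\kappa\zeta_s,$$
by Lemma 2(b) and stationarity. Hence
$$\big|\operatorname{val}(c)/(b\ell)-p^\top V_\ell\tilde f\big|\le\kappa\sum_{s=0}^{\ell-1}\zeta_s.\tag{5}$$

Let $\hat\zeta_s$ be the residual computed from the empirical statistics. On $\mathcal E$, each column of each of its two matrices changes by at most $\kappa\delta$ in $L_1$ norm. So for all classifiers and all admissible matrices,
$$|\hat\zeta_s-\zeta_s|\le2S\kappa\delta=\kappa\eta.\tag{6}$$

*The list.* Draw $j_1,\dots,j_M$ independently from $\hat p$. For $1\le s\le\ell$ and each sequence $z=(z_1,\dots,z_M)$ of vectors from $\{0\}\cup\{\pm e_u:u\in[K]^s\}$, let $A_z$ have rows
$$A_z(i)=\frac{\kappa\beta\hat p_i}M\sum_{l=1}^MF_{ij_l}\,z_l .$$
Use linear programming to find an admissible $V$ with $\|LV-A_z\|_{(s)}\le\kappa\eta$, if one exists, and put it in a set $\mathcal N_s$. Then $|\mathcal N_s|\le(2S+1)^M$. For each $(V_1,\dots,V_\ell)\in\mathcal N_1\times\dots\times\mathcal N_\ell$, list
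$$\mathcal P=\{c:\hat\zeta_s\le13\kappa^2\eta\text{ for }0\le s<\ell\},\qquad a=\hat P_1^\top V_\ell f.$$
All these constraints become linear after adding one variable for the seminorm of each row.

*Proof of (i).* If $c\in\mathcal P$, then $\zeta_s\le14\kappa^2\eta$ by (6). Also $|(\hat P_1-p)^\top V_\ell\tilde f|\le\kappa\delta$. By (5),
$$|\operatorname{val}(c)-a|\le b\ell\cdot15\ell\kappa^3\eta=b.$$

*Proof of (ii).* Fix $c$. Let $V_0^*=\mathbf 1$, and let $V_s^*$ be the matrix that Lemma 2(a) gives for $w_{1:s}$. Then
$$\Gamma(V_s^*,c)=P_{21}V_{s+1}^*,\tag{7}$$
since both sides are the joint law of $(x_{s+2},w_{1:s+1})$.

Because $V_s^*$ is admissible, we can draw the $z_l$ independently with $\mathbb E[\kappa z_l\mid j_l]=V_s^*(j_l)$. Then $\mathbb EA_z=LV_s^*$. In row $i$, the error is $\kappa\beta\hat p_i$ times the largest deviation among at most $S$ empirical averages, whose terms have magnitude at most $|F_{ij_l}|$. Symmetrization and the maximal inequality for Rademacher sums give
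$$\mathbb E\|A_z-LV_s^*\|_{(s)}\le2\kappa\beta\sqrt{\frac{2\log(2S)}M}\sum_i\hat p_i\Big(\sum_j\hat p_jF_{ij}^2\Big)^{1/2}.$$
By Jensen's inequality and Lemma 3, the last sum is at most $\sqrt{3/\beta}$. The whole bound is therefore at most $\kappa\eta/(100\ell)$.

By Markov's inequality and a union bound, with probability at least $0.99$ over the $j_l$, every $s$ has some $z$ with $\|A_z-LV_s^*\|_{(s)}\le\kappa\eta$. The linear program for this $z$ is feasible, and its solution $V_s\in\mathcal N_s$ satisfies $\|L(V_s-V_s^*)\|_{(s)}\le2\kappa\eta$. The rows of $V_s-V_s^*$ have $L_1$ norm at most $2\kappa$, so (B) gives
$$\|P_{21}(V_s-V_s^*)\|_{(s)}\le2\kappa\eta+2\kappa\|H\|_1+2\kappa S\|R\|_\square\le6\kappa\eta.$$
By (4) and (7), these matrices have residuals $\zeta_s\le6\kappa^2\eta+6\kappa\eta$. By (6), $\hat\zeta_s\le13\kappa^2\eta$, so $c$ lies in their polytope. □

To apply Lemma 4, suppose that we want to maximize $\operatorname{val}$ over a finite union of polytopes. Intersect each of them with each listed $\mathcal P$, and take a classifier from a nonempty intersection with the largest $a$. With probability at least $0.99$, its value is within $2b$ of the maximum. Rounding the score to rational numbers for these linear programs costs at most a further $\alpha$ per block, which the choice $\alpha\le\epsilon/10$ absorbs.

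*Proof of Theorem 1.* Assume $\mathcal E$, take the score of Lemma 1, and run the algorithm of Lemma 3. In outcome (A), return its model. For $t\ge t_0$ its gain is at least $tb$, so by Lemma 1(a) it is at least as good as every rank-$k$ model.

In outcome (B), we first linearize the constraint on $Z$. Write $Z[\nu]$ for the expression defining $Z(c)$, as a function of $\nu$. Fixing all but one argument of $e^f$ gives at most $\ell S$ functions on $[K]$, with values in $[1,e^{b\ell}]$. Call two distributions on $[K]$ *close* if their expectations differ by at most $1/\ell$ on each of these functions. Changing one coordinate at a time shows that close distributions satisfy $|Z[\nu]-Z[\nu']|\le1$.

By Hoeffding's inequality, every $\nu$ is close to the empirical distribution of some $M'=\lceil\ell^2e^{2b\ell}\log(2\ell S)\rceil$ labels. For each such empirical distribution $\nu'$ with $Z[\nu']\le k+3$, take the polytope of classifiers whose $\nu$ is close to $\nu'$. There are at most $K^{M'}$ polytopes. Their union contains $\{c:Z(c)\le k+2\}$ and is contained in $\{c:Z(c)\le k+4\}$.

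Let $\mathrm{OPT}=\max\{\operatorname{val}(c):Z(c)\le k+2\}$. Lemma 4 finds a classifier with $Z(c)\le k+4$ and $\operatorname{val}(c)\ge\mathrm{OPT}-2b$. Return the HMM $\hat Q$ of Lemma 1(b). For every $Q$ of rank at most $k$ and every $t\ge t_0$,
$$G_t(Q)-G_t(\hat Q)\le4hb+\ell b\le5\alpha t.$$

The failure probability is at most $0.06$. For the resource bounds, note that $\log\beta=O(\kappa^3D)$ and $\log S=O(k^2D)$. So $N/n$, $r^2+2$, and $\ell S$ are all at most $\exp(O((k^2+\kappa^3)D))$. Both $M\ell\log S$ and $M'\log K$ are at most $\exp(O(\kappa^3D))$, which gives the running time. □

*Proof of Theorem 2.* We use different labels and scores. The labels are the vectors $w\in\{\alpha,2\alpha,\dots,\Lambda+\alpha\}^k$. On $\mathcal E$, outcome (A) is impossible, so Lemma 4 applies.

Given a $k\times k$ transition matrix $T^\circ$, replace each entry by $\lfloor kT^\circ_{ij}/\alpha\rfloor+1$ and normalize the columns. The result $T'$ has entries at least $\alpha/(2k)$ and satisfies $T^\circ\le(1+\alpha)T'$. At most $(k/\alpha+1)^{k^2}$ matrices $T'$ arise. For each one, define the score
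$$f_{T'}(w_{1:\ell})=\log\Big(\frac1k\sum_{j\in[k]^\ell}\ \prod_{s<\ell}T'_{j_{s+1}j_s}\prod_{s\le\ell}w_s(j_s)\Big)\in[-b\ell,b\ell].$$
Put $\bar w_x=\sum_wc(w|x)\,w$, and restrict $c$ to the polytope
$$\sum_x\hat p_x\bar w_x(j)\le1+\alpha\qquad\text{for all }j\in[k].\tag{8}$$
Let $\mathrm{OPT}$ be the largest value over all $T'$ and all such $c$. Running Lemma 4 for each $T'$ finds a pair $(T',c)$ of value at least $\mathrm{OPT}-2b$. Property (ii) is needed only for one optimal pair.

Return the HMM with a uniform initial state, transitions $T'$, and emission probabilities proportional to $\hat p_x\bar w_x(j)$ in state $j$. Given any history, each state has probability at least $\alpha/(2k)$ at the start of a block. Since $e^{f_{T'}}$ is linear in each label, the conditional probability of the block is at least
$$\frac\alpha2(1+\alpha)^{-\ell}\prod_s\hat p_{x_s}\cdot\mathbb E[e^{f_{T'}(w)}\mid x_{1:\ell}].$$
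By Jensen's inequality, each full block gains at least $\mathrm{OPT}-4b$. Each remaining symbol gains at least $\log(\alpha/(1+\alpha))\ge-b$.

Now take any $k$-state HMM $Q$, with matrices $T^\circ$ and $O^\circ$. Put $\tau_x=\sum_jO^\circ_{xj}$ and $d_x=\max(\hat p_x,\tau_x/\Lambda)$. The bounds (3) hold, since $\sum_x\tau_x=k$. Label $x$ by the vector whose $j$th entry is the least multiple of $\alpha$ exceeding $O^\circ_{xj}/d_x$. This classifier satisfies (8).

With $T'$ the rounding of $T^\circ$, the conditional probability of a block under $Q$ is at most $k(1+\alpha)^\ell e^{f_{T'}}\prod_sd_{x_s}$. So each full block gains at most $\mathrm{OPT}+3b$, and each remaining symbol gains at most $b$. For $t\ge t_0$,
$$G_t(Q)-G_t(\hat Q)\le7hb+2\ell b\le9\alpha t.$$
The resource bounds follow as in Theorem 1. □

*Proof of Theorem 3.* Use the source of the third example. We apply Lemma 1 with $\hat p=p$, $\alpha=0.01$, and $k=\lfloor e^{a_0\sqrt\kappa}\rfloor+1$. Since $\ell=O(\log k)$, we have $\kappa\ge48\ell^2$ when $a_0$ is small and $\kappa$ is large.

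Consider the null case, and fix a set of literals for each position. The probability that the three literals of a triple fall in these sets is an average of $\Delta v$ independent variables in $[0,1]$, one per equation. Its mean is the uniform measure of the product set. By Hoeffding's inequality and a union bound over the $2^{6v}$ choices of sets, with high probability all deviations are $O(\Delta^{-1/2})$.

Hence, for every deterministic classifier, the law of the three labels of a triple is within $L_1$ distance
$$\xi=6/\kappa+O(K^3\Delta^{-1/2})$$
of a product distribution. It is then within $4\xi$ of the product of its own marginals. Choose the constant $\Delta$ so that $\xi\le1/(4\ell^2)$.

Let $P'$ be the process with the same phase and the same marginals given the phase, but with conditionally independent symbols. The laws of $w_{1:\ell}$ under the source and under $P'$ differ by at most $4\ell\xi\le1/\ell$ in $L_1$ norm. On a block, $P'\le3^\ell p^{\otimes\ell}$. So if $Z(c)\le k+2$, then
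$$\operatorname{val}(c)\le\mathbb E_{P'}f+b\le\log\mathbb E_{P'}e^f+b\le\ell\log3+2b.$$
By Lemma 1(a), in the null case every model of rank at most $k$ has gain at most $t(\log3+0.04)$.

Suppose the algorithm existed. Run it on this source, and let $\bar Q$ be the average of its output and the independent model with marginal $p$. When the algorithm succeeds, $\bar Q$ has rank at most $k$. In the planted case, (1) then gives
$$G_t(\bar Q)\ge t(\log3+0.09)-5-\log2\ge t(\log3+0.08).$$
The logarithm defining $G_t(\bar Q)$ lies between $-\log2$ and $O(t\log(\kappa\Delta v))$. Sampling therefore estimates the gain to within $0.01t$ in polynomial time. This identifies each case with probability greater than $2/3$, contradicting the hypothesis. □

## 5 DISCUSSION

Stationarity and observability were introduced by Kulesza et al. [2014] to control the damage done by truncation. Theorem 1 shows that they make trigram statistics sufficient, both statistically and computationally, for competing with every small model. Stationarity lets one set of local checks apply at every position in a block, and observability makes the errors in those checks add up instead of multiplying.

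The omitted singular values play no part in the guarantee. What matters is how much adjacent symbols say about each other. Jensen's inequality bounds $I(x_1;x_2)$ by $\log\sum_{ij}[P_{21}]_{ij}^2/(p_ip_j)$, the logarithm of the sum of the squared singular values of the normalized bigram matrix. Whenever this sum is bounded, Theorem 2 gives an approximation scheme for the global optimum of the EM objective. It needs no spectral gap and no lower bound on any singular value of $P_{21}$.

Our algorithm is not practical as it stands. Its sample size is optimal in $n$, and Theorem 3 gives conditional evidence that the rank must be exponential in a power of $\kappa$. We have not shown that the dependence of the rank on $k$, or the doubly exponential dependence of the running time on $\kappa$ and $1/\epsilon$, is necessary. The expensive step is the enumeration in Lemma 4. The capped fit of Lemma 3 is a simple modification of the usual spectral objective, and it would be useful to know whether local search started from it retains any part of the guarantee.

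## References

N. Abe and M. K. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 1992.

M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

N. Alon, A. Coja-Oghlan, H. Hàn, M. Kang, V. Rödl, and M. Schacht. Quasi-randomness and algorithmic regularity for graphs with general degree distributions. *SIAM Journal on Computing*, 2010.

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 2006.

S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 1999.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

B. Balle, P. Panangaden, and D. Precup. Singular value automata and approximate minimization. *Mathematical Structures in Computer Science*, 2019.

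C. Borgs, J. Chayes, H. Cohn, and Y. Zhao. An $L^p$ theory of sparse graph convergence I. *Transactions of the American Mathematical Society*, 2019.

U. Feige. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

N. Golowich, A. Moitra, and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. In *NeurIPS*, 2022.

O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 2016.

D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 2012.

Q. Huang, S. M. Kakade, W. Kong, and G. Valiant. Recovering structured probability matrices. In *ITCS*, 2018.

C. Jin, S. M. Kakade, A. Krishnamurthy, and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. In *NeurIPS*, 2020.

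A. Kulesza, N. Jiang, and S. Singh. Low-rank spectral learning with weighted loss functions. In *AISTATS*, 2015.

A. Kulesza, N. R. Rao, and S. Singh. Low-rank spectral learning. In *AISTATS*, 2014.

A. Liu and A. Moitra. Model stealing for any low-rank language model. In *STOC*, 2025.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.
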